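# Sharp Thresholds for Orthogonal Estimation of Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced and projected Wasserstein distances are often estimated with random orthogonal directions. We determine when this is guaranteed to beat independent sampling. For the projected distance between $M$-point clouds, the guarantee holds if and only if $M\le2$, in every dimension $d\ge 2$. This disproves a conjecture of Rowland et al. (2019). For the sliced distance between $M$-point clouds in an $r$-dimensional affine subspace of $\mathbb R^d$, it holds once $d$ exceeds a constant multiple of $r\min\{r,\log 2M\}^3$, and this order is optimal. In particular, the smallest clouds on which orthogonality hurts have $\Theta(d/\log^3d)$ points. For both distances we also find the exact range of the ratio of the two mean squared errors.

## 1 INTRODUCTION

The sliced Wasserstein distance (Rabin et al., 2011) and the projected Wasserstein distance (Rowland et al., 2019) replace an optimal transport problem by an average of sorting problems, one for each direction. The average is usually estimated by Monte Carlo. In high dimension, random orthonormal directions are the recommended choice (Sisouk et al., 2025; Petrovic et al., 2026).

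Rowland et al. (2019) analysed this choice through stratification. Their Theorem 4.3 says that a stratified estimator never has larger mean squared error (MSE) than the i.i.d. estimator. Their Proposition 4.5 transfers this to orthogonal estimation of the projected distance when $M=d=2$, and shows that the conclusion fails there for the sliced distance. They conjectured that the guarantee for the projected distance extends beyond $M=2$.

Lin et al. (2020) later obtained the guarantee for monotone functions of a single absolute projection, which covers the sliced distance for collinear data. Petrovic et al. (2026) expressed the variance for a general integrand as an alternating series over spherical harmonics. Clément and Steinerberger (2026) extended the harmonic analysis to spherical designs, and reported a numerical example with $d=7$ where orthogonal directions are slightly worse. These formulas leave open which signs the series can take for Wasserstein integrands of a given size.

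We answer this question for both distances. The answer reverses the picture suggested by $M=d=2$: it is the sliced distance that has a guarantee for large clouds. Our contributions are as follows.

- In Section 3, we show that for the projected distance the guarantee fails for every $M\ge3$, $d\ge2$ and $p\ge1$.
- In Section 4, we prove a strict, quantitative guarantee for the sliced distance. It depends only on the number of atoms and the dimension of their span, and counterexamples match its threshold up to a constant factor.
- In Section 5, we find the sharp best and worst MSE ratios, and give a converse to the stratification theorem for data-independent couplings.

Proofs are in the Appendix.

## 2 SLICED AND PROJECTED WASSERSTEIN DISTANCES

Fix $d\ge2$ and $p\ge1$. Let $\sigma$ be the uniform distribution on $S^{d-1}$. We write $\|\cdot\|$ for the norm of $L^2(\sigma)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. An *$M$-point pair* consists of measures $\eta=\frac1M\sum_m\delta_{x_m}$ and $\mu=\frac1M\sum_m\delta_{y_m}$ on $\mathbb R^d$, where atoms may be repeated.

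**Definition 2.1 (Wasserstein integrands).** Let $\pi_v$ match the $x_m$ to the $y_m$ in increasing order of their projections on $v$. Set
$$
f^{\rm SW}(v)=\frac1M\sum_m|\langle v,x_m-y_{\pi_v(m)}\rangle|^p,\qquad f^{\rm PW}(v)=\frac1M\sum_m|x_m-y_{\pi_v(m)}|^p .
$$
Then $\mathrm{SW}_p^p=\int f^{\rm SW}d\sigma$ and $\mathrm{PW}_p^p=\int f^{\rm PW}d\sigma$.

Tie-breaking matters only on a null set, and both integrands are even. The value $f^{\rm SW}(v)$ is the optimal cost $\mathrm W_p^p$ between the projected measures. This defines it for all $v\in\mathbb R^d$ and all distributions with finite $p$-th moment.

**Definition 2.2 (Orthogonal estimator).** Let $N\ge2$ be at most $d$ or a multiple of $d$, and put $N_0=\min(N,d)$. The orthogonal estimator averages the integrand over the first $N_0$ rows of each of $N/N_0$ independent Haar orthogonal matrices.

Let $v,v'$ be two rows of one such matrix, and write $\kappa(f)=\operatorname{Cov}(f(v),f(v'))$. The orthogonal and i.i.d. estimators of $\int f\,d\sigma$ are unbiased, so
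$$
\mathrm{MSE}_{\rm iid}=\frac{\operatorname{Var}f}{N},\qquad \mathrm{MSE}_{\rm ort}=\mathrm{MSE}_{\rm iid}+\frac{N_0-1}{N}\kappa(f).\tag{1}
$$
Let $f_\ell$ be the component of $f$ in the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. The Funk–Hecke formula gives (see Petrovic et al., 2026, Section 5)
$$
\kappa(f)=\sum_{j\ge1}\lambda_{2j}\|f_{2j}\|^2,\qquad \lambda_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}.\tag{2}
$$
Thus $\lambda_2=-1/(d-1)$, $\lambda_4=3/(d^2-1)$, and $|\lambda_{2j}|$ is nonincreasing in $j$. In particular, $\kappa$ is continuous on $L^2(\sigma)$.

## 3 ORTHOGONAL ESTIMATION FOR THE PROJECTED DISTANCE

When the atoms lie in a plane, the induced matching depends only on the angle of the projection of $v$ onto that plane. For such integrands the covariance has a simple form in every ambient dimension.

**Proposition 3.1.** Let $\theta(v)$ be the polar angle of the coordinates $(v_1,v_2)$. Let $f(v)=w(\theta(v))$, where $w(\theta)=\sum_{j\in\mathbb Z}c_je^{2ij\theta}$ is real and square integrable. For $v\sim\sigma$, put $s=(1-v_1^2-v_2^2)^{1/2}$ and $\zeta=(1-s)/(1+s)$. Then
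$$
\kappa(f)=2\sum_{j\ge1}(-1)^j\,\mathbb E[\zeta^j]\,|c_j|^2 .
$$

Hence orthogonality hurts whenever $w$ is nonconstant and invariant under a quarter turn. Three atoms suffice to produce this symmetry.

**Theorem 3.2.** Consider estimation of $\mathrm{PW}_p^p$, for any $d$, $p$ and $N$ as above.

1. If $M\le2$, then $\mathrm{MSE}_{\rm ort}<\mathrm{MSE}_{\rm iid}$ unless both vanish.
2. If $M\ge3$, then $\mathrm{MSE}_{\rm ort}>\mathrm{MSE}_{\rm iid}$ on a nonempty open set of $M$-point pairs. This set contains
$$
\eta=\tfrac1M\big((M-2)\delta_{-e_1}+\delta_{e_1}+\delta_{e_2/2}\big),\qquad \mu=\tfrac1M\big((M-2)\delta_{-e_1}+\delta_{e_1}+\delta_{2e_2}\big).\tag{3}
$$

Part 2 disproves the conjecture. Part 1 is included for completeness. For $M=2$ the integrand is an affine function of the angular-kernel estimator, so that part also follows from Choromanski et al. (2017); see also Ji et al. (2012).

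## 4 ORTHOGONAL ESTIMATION FOR THE SLICED DISTANCE

### 4.1 The threshold

A pair is *$r$-dimensional* if both measures are supported in a common affine subspace of dimension $r$. Define
$$
T(M,r)=r\,\min\{r,\log 2M\}^3 .
$$

**Theorem 4.1.** There are constants $0<a_p<1<A_p$, depending only on $p$, such that the following holds for estimation of $\mathrm{SW}_p^p$ whenever $1\le r\le\min(d,2M)$.

1. If $d\ge A_pT(M,r)$, every $r$-dimensional $M$-point pair satisfies
$$
\mathrm{MSE}_{\rm ort}\le\mathrm{MSE}_{\rm iid}-\frac{N_0-1}{N}\cdot\frac{p^2}{4rd}\,\mathrm{SW}_p^{2p}(\eta,\mu).\tag{4}
$$
If $d\ge A_pr^4$, then (4) holds for every $r$-dimensional pair of distributions with finite $p$-th moments.
2. If $d\le a_pT(M,r)$, some $r$-dimensional $M$-point pair satisfies $\mathrm{MSE}_{\rm ort}>\mathrm{MSE}_{\rm iid}$.

**Corollary 4.2.** Among pairs in $\mathbb R^d$ for which orthogonal estimation of $\mathrm{SW}_p^p$ is strictly worse than i.i.d. estimation, the least number of atoms is $\Theta_p(d/\log^3d)$. The least affine dimension is $\Theta_p(d^{1/4})$.

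### 4.2 Comparing the second and fourth degrees

Normalise $f=f^{\rm SW}$ to have mean one. It is homogeneous of degree $p$ and depends on only $r$ coordinates. For $r\ll d$, this forces $\|f_2\|^2\gtrsim1/r$, which contributes a negative term of size at least about $1/(rd)$ to (2). The projected integrand is homogeneous of degree zero and has no such protection.

The main positive term in (2) is about $\|f_4\|^2/d^2$. Hypercontractivity, used with these eigenvalues by Klartag and Regev (2011), gives only $\|f_4\|^2\lesssim\log^42M$. To reach the sharp threshold, we bound the fourth degree in terms of the second. Let $g$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$.

**Proposition 4.3.** Let $\nu\ge0$ satisfy $\mathbb E\nu(g)=1$ and $\|\nu\|_{L^2(\gamma)}\le e^L$, where $L\ge1$. Put $B=\mathbb E[\nu(g)(gg^\top-I)]$. For every homogeneous harmonic polynomial $h$ of degree four,
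$$
|\mathbb E[\nu(g)h(g)]|\le C\big(L^{3/2}+L\|B\|_F\big)\|h\|_{L^2(\gamma)},
$$
where $C$ is an absolute constant.

Comparisons between other low degrees appear in Talagrand (1996) and Eldan (2019). Our proof uses the chaos estimates of Latała (2006).

For the counterexamples, we first build a pair in dimension $k\lesssim\log M$ whose integrand concentrates near the coordinate axes, so that $\|f_4\|^2\gtrsim k^3$. We then add two-point pairs that spread its degree-two component over about $r$ other coordinates, reducing $\|f_2\|^2$ to order $1/r$.

## 5 THE RANGE OF THE MSE RATIO

When $M$ is unrestricted, Wasserstein integrands can imitate any even function.

**Theorem 5.1.** For either distance and every $d\ge2$ and $p\ge1$, the centred integrands $f-\int f\,d\sigma$ of finite pairs are dense in the even, mean-zero subspace of $L^2(\sigma)$. Consequently, over pairs with nonconstant integrand, the set of ratios $\mathrm{MSE}_{\rm ort}/\mathrm{MSE}_{\rm iid}$ has closure
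$$
\Big[\,1-\frac{N_0-1}{d-1},\ 1+\frac{3(N_0-1)}{d^2-1}\,\Big].
$$

For complete bases the interval is $[0,(d+4)/(d+1)]$. Containment in it follows from (2); the new point is that Wasserstein problems fill it.

**Corollary 5.2.** Let $v^{(1)},\dots,v^{(N)}$ be uniform directions whose joint law does not depend on the data. The following are equivalent.

1. Their estimator is no worse than i.i.d. for $\mathrm{SW}_p^p$ on all finite pairs.
2. The same holds for $\mathrm{PW}_p^p$.
3. For every finite partition $(D_k)$ of the sphere into antipodally symmetric measurable sets, the matrix with entries $\sum_{i\ne j}\big[\mathbb P(v^{(i)}\in D_k,v^{(j)}\in D_l)-\sigma(D_k)\sigma(D_l)\big]$ is negative semidefinite.

Negative semidefiniteness is the property that drives the stratification theorem of Rowland et al. (2019). For data-independent couplings it is therefore also necessary, even if only Wasserstein problems are of interest.

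## 6 CONCLUSION

Orthogonal directions are guaranteed to help with the projected distance only for at most two atoms. For the sliced distance, the guarantee lasts up to order $d/\log^3d$ atoms, or order $d^{1/4}$ intrinsic dimensions, and no further. We have not optimised $a_p$ and $A_p$, and the exact thresholds for the sliced distance in moderate dimension remain open.

# APPENDIX

Positive constants $c,C$ depend at most on $p$ and may change from line to line. The variables $G,G'$ are independent standard normals.

## A Proofs for Section 3

**Proof of Proposition 3.1.** Given $v$, the vector $v'$ is distributed as the direction of a centred Gaussian with covariance $I-vv^\top$. Use planar axes whose first direction is along $(v_1,v_2)$. The planar part of this Gaussian is then distributed as $(sG,G')$.

Thus $\Delta=\theta(v')-\theta(v)$ satisfies $e^{-2i\Delta}=(Z-i)/(Z+i)$, where $Z=sG/G'$ is Cauchy with scale $s$. For $j\ge0$, the function $((z-i)/(z+i))^j$ is bounded and holomorphic on the upper half-plane. The Poisson formula at $z=is$ gives
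$$
\mathbb E[e^{-2ij\Delta}\mid v]=\Big(\frac{s-1}{s+1}\Big)^j=(-\zeta)^j .
$$
This also holds when $d=2$, where $s=Z=0$.

The angle $\theta(v)$ is uniform and independent of $(s,\Delta)$. Hence $\mathbb E[f(v)f(v')]=\sum_{j\in\mathbb Z}|c_j|^2\,\mathbb E e^{2ij\Delta}$. Subtracting $c_0^2$ proves the formula. ∎

**Proof of Theorem 3.2.** *Part 1.* For $M=1$ the integrand is constant. For $M=2$, put $a=x_1-x_2$ and $b=y_1-y_2$. The integrand is an affine function of $\chi(v)=\mathbf 1\{\langle v,a\rangle\langle v,b\rangle<0\}$.

If $a,b$ are linearly dependent, $\chi$ is almost surely constant. Otherwise it depends on the polar angle in their span. Modulo $\pi$, it is the indicator of an arc of length $\alpha=\angle(a,b)\in(0,\pi)$. Thus $|c_j|=|\sin j\alpha|/(\pi j)$ and
$$
\kappa(\chi)=\mathbb EK_\zeta(\alpha),\qquad K_\zeta(\alpha)=\frac2{\pi^2}\sum_{j\ge1}(-\zeta)^j\frac{\sin^2j\alpha}{j^2}.
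$$
We have $K_\zeta(0)=0$ and $K_\zeta(\pi-\alpha)=K_\zeta(\alpha)$. If $d\ge3$, then $0<\zeta<1$ almost surely, and
$$
K_\zeta'(\alpha)=-\frac2{\pi^2}\arg(1+\zeta e^{2i\alpha})<0\qquad(0<\alpha<\pi/2).
$$
If $d=2$ and $\alpha\le\pi/2$, then $\chi(v)\chi(v')=0$ almost surely, so $K_1(\alpha)=-\alpha^2/\pi^2$. In all cases $\kappa(\chi)<0$, and (1) applies.

*Part 2.* In (3), the atoms $\pm e_1$ project to $\pm v_1$. Call $e_2/2$ and $2e_2$ the apexes. Outside a null set there are three cases.

- If $|v_1|>2|v_2|$, both apexes project between $-|v_1|$ and $|v_1|$ and are matched to each other.
- If $|v_1|<|v_2|/2$, both are extreme on the same side and are again matched to each other.
- If $|v_2|/2<|v_1|<2|v_2|$, only $2e_2$ is extreme. Each apex is then matched to an atom in $\{\pm e_1\}$.

All other atoms are matched at zero cost. Therefore
$$
Mf^{\rm PW}(v)=(\tfrac32)^p+\Big[(\tfrac54)^{p/2}+5^{p/2}-(\tfrac32)^p\Big]\mathbf 1\big\{\tfrac12<|v_1/v_2|<2\big\}.
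$$
The bracket is positive, and the indicator is invariant under $(v_1,v_2)\mapsto(-v_2,v_1)$. So $c_j=0$ for odd $j$, while $c_j\neq0$ for some positive even $j$. Proposition 3.1 gives $\kappa(f^{\rm PW})>0$.

Finally, perturb the atoms. For almost every $v$, a sufficiently small perturbation can only reorder atoms that originally coincided. The integrands therefore converge boundedly almost everywhere as the perturbation vanishes. By continuity, $\kappa>0$ on a neighbourhood of (3). ∎

## B Proofs for Section 4

### B.1 Homogeneous integrands

Call $f:\mathbb R^d\to[0,\infty)$ *admissible* if it is continuous, even, homogeneous of degree $p$ and not identically zero. For such $f$, write
$$
\nu_f=f/\mathbb Ef(g),\qquad B_f=\mathbb E[\nu_f(g)(gg^\top-I)].
$$
We will use the following consequence of Hölder's inequality and interpolation between $L^1$ and $L^2$. On any probability space, if $\|\nu\|_1=1$ and $\|\nu\|_2\le e^L$ with $L\ge1$, then
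$$
|\mathbb E[\nu h]|\le\|\nu\|_2^{1/L}\|h\|_{2L}\le e\|h\|_{2L}.\tag{5}
$$

**Lemma B.1.** Let $f$ be admissible with $\int f\,d\sigma=1$.

(a) We have $\operatorname{tr}B_f=p$ and
$$
\|f_2\|^2=\frac{d(d+2)}{2(d+p)^2}\Big(\|B_f\|_F^2-\frac{p^2}d\Big).
$$

(b) The norm $\|f_4\|$ lies between $c$ and $C$ times $\sup_h\mathbb E[\nu_fh]/\|h\|_{L^2(\gamma)}$, where $h$ ranges over nonzero homogeneous harmonic quartics.

(c) If $\|\nu_f\|_{L^2(\gamma)}\le e^L$, $L\ge1$ and $d\ge160L^3$, then
$$
\big|\kappa(f)-\lambda_2\|f_2\|^2-\lambda_4\|f_4\|^2\big|\le CL^6/d^3 .
$$

*Proof.* Put $m_t=\mathbb E|g|^t$, so that $m_{t+2}=(d+t)m_t$. Then $\operatorname{tr}B_f=m_{p+2}/m_p-d=p$. For $h$ homogeneous of degree $\ell$, polar coordinates give
$$
\mathbb E[\nu_fh]=\frac{m_{p+\ell}}{m_p}\int fh\,d\sigma,\qquad \|h\|_{L^2(\gamma)}^2=m_{2\ell}\|h\|^2 .
$$
If $h(x)=x^\top Ax$ with $A$ symmetric and traceless, the left sides are $\langle A,B_f\rangle$ and $2\|A\|_F^2$. Maximising over $A$ gives (a). Part (b) follows because $m_{p+4}/m_p$ and $\sqrt{m_8}$ are both of order $d^2$.

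For (c), note that $\|f\|\le\|\nu_f\|_{L^2(\gamma)}\le e^L$, since $m_{2p}\ge m_p^2$. Gaussian hypercontractivity and polar coordinates give $\|h\|_{L^q(\sigma)}\le(q-1)^{\ell/2}\|h\|$ for $h\in\mathcal H_\ell$ and $q\ge2$ (Duoandikoetxea, 1987). By (5), $\|f_\ell\|\le e(2L)^{\ell/2}$. Also $|\lambda_\ell|\le(\ell/d)^{\ell/2}$, since $(2i-1)/(d+2i-3)\le2i/d$.

Let $\ell_0=2\lceil L\rceil+6\le10L$. For even $\ell$ with $6\le\ell\le\ell_0$, we have $4L^2\ell/d\le1/4$. Hence
$$
|\lambda_\ell|\|f_\ell\|^2\le e^2(4L^2\ell/d)^{\ell/2}\le e^2(4L^2\ell/d)^3\,2^{-(\ell-6)},
$$
and these terms sum to at most $CL^6/d^3$. Since $10L/d\le e^{-2}$, the terms with $\ell>\ell_0$ sum to at most
$$
|\lambda_{\ell_0}|e^{2L}\le(10L/d)^{\lceil L\rceil+3}e^{2L}\le(10L/d)^3 .\qquad∎
$$

The next lemma uses a standard union bound over pairs of atoms; compare Carrière et al. (2017).

**Lemma B.2.** The sliced integrand $f$ of an $M$-point pair with $\eta\ne\mu$ is admissible, and $\|\nu_f\|_{L^2(\gamma)}\le CM^{2p}$.

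*Proof.* The function $f$ is the minimum of the projected costs over all matchings, so it is continuous, even and homogeneous. With probability at least $1/2$, all $M^2$ vectors $z=x_i-y_j$ satisfy $|\langle g,z\rangle|\ge|z|/(2M^2)$. Hence
$$
\mathbb Ef(g)\ge\tfrac12(2M^2)^{-p}\,\mathrm W_p^p(\eta,\mu).
$$
Conversely, bound $f$ by the projected cost of a matching that is optimal in $\mathbb R^d$. Minkowski's inequality gives $\|f\|_{L^2(\gamma)}\le(\mathbb E|G|^{2p})^{1/2}\mathrm W_p^p(\eta,\mu)$. ∎

### B.2 Proof of Proposition 4.3

Let $H(x)=x^{\otimes4}-6\operatorname{Sym}(x^{\otimes2}\otimes I)+3\operatorname{Sym}(I\otimes I)$ be the fourth Hermite tensor. Write $h(x)=\langle Q,x^{\otimes4}\rangle$ with $Q$ symmetric. Since $h$ is harmonic, $Q$ is traceless. Thus $h=\langle Q,H\rangle$ and $\|h\|^2_{L^2(\gamma)}=24\|Q\|_F^2$. Normalise $\|Q\|_F=1$.

For a symmetric four-tensor $S$, let $\|S\|_{\rm inj}$ be the supremum of $\langle S,u_1\otimes\cdots\otimes u_4\rangle$ over unit vectors. We use the estimate
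$$
\|\langle S,H\rangle\|_{L^q(\gamma)}\le C\big(q^{3/2}\|S\|_F+q^2\|S\|_{\rm inj}\big),\qquad q\ge2.\tag{6}
$$
This is Latała's bound, in the form given by Adamczak and Wolff (2015, Theorem 1.3). The expected derivatives of $\langle S,H\rangle$ of order below four vanish, so their theorem bounds the left side by $C\sum_{\mathcal J}q^{\#\mathcal J/2}\|S\|_{\mathcal J}$, summed over partitions of $\{1,2,3,4\}$. The partition into singletons gives $\|S\|_{\rm inj}$, and every other partition norm is at most $\|S\|_F$.

*Splitting the tensor.* For a subspace $V$ with orthogonal projection $P_V$, put $Q_V=P_V^{\otimes4}Q$. Start from $V=\{0\}$. While $\|Q-Q_V\|_{\rm inj}>L^{-1/2}$, enlarge $V$ to $V'$ by adding four unit vectors attaining this norm. Testing against their tensor product shows that $\|Q_{V'}-Q_V\|_F>L^{-1/2}$.

By Pythagoras, each step increases $\|Q_V\|_F^2$ by more than $1/L$. The process therefore stops with $\dim V\le4L$. Apply (5) and (6) to $S=Q-Q_V$, with $q=2L$:
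$$
|\mathbb E[\nu\langle Q-Q_V,H\rangle]|\le CL^{3/2}.\tag{7}
$$

*The low-dimensional part.* Let $X=P_Vg$ and $\Sigma=\mathbb E[\nu XX^\top]=P_V+P_VBP_V$. Then $\|\Sigma\|_F\le2\sqrt L+\|B\|_F$, and
$$
|\mathbb E[\nu\langle Q_V,H\rangle]|\le\|\mathbb E[\nu X^{\otimes4}]\|_F+12\sqrt L\,\|\Sigma\|_F+12L.\tag{8}
$$
Let $\Omega=\{|X|^2\le40L\}$, and let primes denote an independent copy. Since $\nu\ge0$,
$$
\|\mathbb E[\nu\mathbf 1_\Omega X^{\otimes4}]\|_F^2=\mathbb E[\nu\nu'\mathbf 1_\Omega\mathbf 1_{\Omega'}\langle X,X'\rangle^4]\le(40L)^2\,\mathbb E[\nu\nu'\langle X,X'\rangle^2]=(40L)^2\|\Sigma\|_F^2 .
$$
Moreover $\mathbb Ee^{|X|^2/4}\le4^L$, so $\mathbb P(\Omega^c)\le e^{-8L}$. Hölder's inequality gives
$$
\mathbb E[\nu\mathbf 1_{\Omega^c}|X|^4]\le e^L(\mathbb E|X|^{16})^{1/4}\,\mathbb P(\Omega^c)^{1/4}\le CL^2e^{-L}\le C .
$$
Thus (8) is at most $C(L^{3/2}+L\|B\|_F)$. Adding (7) completes the proof. ∎

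### B.3 Proof of Theorem 4.1, part 1

After a common translation, the measures lie in a linear subspace $E$ of dimension $r$. Their integrand then depends only on $P_Ev$. We may assume it is not identically zero.

**Lemma B.3.** Let $f$ be admissible and depend only on $P_Ev$. If $\|\nu_f\|_{L^2(\gamma)}\le e^L$, $L\ge1$ and $d\ge CrL^3$ for a sufficiently large $C$, then
$$
\kappa(f)\le-\frac{p^2}{3rd}\Big(\int f\,d\sigma\Big)^2 .
$$

*Proof.* Normalise $\int f\,d\sigma=1$ and write $B=B_f$. Independence of $P_Eg$ and $P_{E^\perp}g$ gives $B=P_EBP_E$. As $\operatorname{tr}B=p$, we get $\|B\|_F^2\ge p^2/r\ge1/r$. For $d/r$ large, Lemma B.1(a) yields
$$
\|f_2\|^2\ge\frac{d(d+2)}{2(d+p)^2}\Big(1-\frac rd\Big)\|B\|_F^2\ge\frac25\|B\|_F^2 .
$$
Lemma B.1(b) and Proposition 4.3 give $\|f_4\|^2\le C(L^3+L^2\|B\|_F^2)$. By Lemma B.1(c),
$$
\kappa(f)\le-\frac{\|B\|_F^2}{d}\Big[\frac25-C\Big(\frac{rL^3}d+\frac{L^2}d+\frac{rL^6}{d^2}\Big)\Big].
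$$
The bracket is at least $1/3$ when $d/(rL^3)$ is large enough. ∎

By Lemma B.2 we may take $L=C\log2M$. With (1), this proves (4) when $d\ge A_pr\log^32M$.

It remains to treat arbitrary distributions when $d\ge A_pr^4$. Put $z=P_Ev$, $z'=P_Ev'$ and $\beta=(d-r-3)/2$. The density of $z$ is proportional to $(1-|z|^2)^{\beta+1/2}$ on the unit ball. Given $v$, the vector $z'$ is distributed as $(I-zz^\top)^{1/2}$ times $r$ coordinates of a uniform point of $S^{d-2}$. The joint density is therefore proportional to
$$
\big((1-|z|^2)(1-|z'|^2)-\langle z,z'\rangle^2\big)_+^{\beta},\qquad |z|,|z'|<1 .
$$
After scaling, write $f(v)=|z|^pw(z/|z|)$, where $w$ is a probability density with respect to the uniform law on the unit sphere of $E$. Polar coordinates give $\mathbb E[f(v)f(v')]=Z_0J(w)$, where $Z_0$ does not depend on $w$ and
$$
J(w)=\mathbb E\big(1-\xi\xi'\langle U,U'\rangle^2\big)_+^\beta .
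$$
Here the four variables are independent, $U,U'$ have density $w$, and $\xi,\xi'$ are distributed as $Y/(1-Y)$ with $Y\sim\mathrm{Beta}(\alpha,\beta+1)$ and $\alpha=(r+p)/2$. Set
$$
D_1=\beta(\mathbb E\xi)^2=\frac{\alpha^2}\beta,\qquad D_2=\frac{\beta^2}2(\mathbb E\xi^2)^2=\frac{\alpha^2(\alpha+1)^2}{2(\beta-1)^2}.
$$
For large $A_p$ we have $D_2\le D_1\le1/2$.

Now $\langle U,U'\rangle^4\le\langle U,U'\rangle^2$, and $\mathbb E\langle U,U'\rangle^2=\|\mathbb EUU^\top\|_F^2\ge1/r$, with equality for $w=1$. The inequalities $1-\beta t\le(1-t)_+^\beta\le1-\beta t+\beta^2t^2/2$ for $t\ge0$ therefore give
$$
J(w)\le1-\frac{D_1-D_2}r,\qquad J(1)\ge1-\frac{D_1}r\ge\frac12 .
$$
Hence $J(w)/J(1)\le1+2D_2/r\le1+Cr^3/d^2$.

The function $|P_Ev|^p$, which corresponds to $w=1$, has the same mean as $f$. It satisfies Lemma B.3 with $L$ depending only on $p$. Consequently
$$
\frac{\mathbb E[f(v)f(v')]}{(\int f\,d\sigma)^2}\le\Big(1-\frac{p^2}{3rd}\Big)\Big(1+\frac{Cr^3}{d^2}\Big)\le1-\frac{p^2}{4rd}
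$$
for large $A_p$. This proves (4). ∎

### B.4 Proof of Theorem 4.1, part 2

**Lemma B.4.** Let $F_j$ be the sliced integrands of finitely many $M_j$-point pairs in a subspace $E\ne\{0\}$. Let $t_j>0$ and $M\ge\sum_jM_j$. Then $\sum_jt_jF_j$ is a limit in $L^2(\sigma)$ of sliced integrands of $M$-point pairs in $E$.

*Proof.* Dilate the $j$-th pair by $(t_jM/M_j)^{1/p}$ and translate it by $jRu$, where $j\ge1$ and $u\in E$ is a unit vector. Take the union, and add atoms at the origin to both sides until each has $M$ atoms.

If $\langle v,u\rangle\ne0$ and $R$ is large, sorting matches atoms within their own groups. The integrand then equals $\sum_jt_jF_j(v)$. It is always bounded by the cost of a fixed matching within groups, which does not depend on $R$. Dominated convergence applies. ∎

The next construction perturbs a Gaussian along one direction, in the spirit of the hidden-direction distributions of Diakonikolas et al. (2017).

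**Lemma B.5.** For every $k\ge2$ there is a pair in $\mathbb R^k$, with at most $e^{Ck}$ atoms, whose sliced integrand $\varphi$ is nonzero and has at least half of its integral over $S^{k-1}$ on $\Gamma=\{u_1^2\ge1/2\}$.

*Proof.* Let $\omega^2=C_0k$, with $C_0$ large depending on $p$. Consider the standard Gaussian on $\mathbb R^k$ and the law with density $1+\sin(\omega x_1)$ relative to it. The projection of the latter on a unit vector $u$ has density
$$
1+\varepsilon(u)\sin(\omega u_1t),\qquad \varepsilon(u)=e^{-\omega^2(1-u_1^2)/2},
$$
relative to $N(0,1)$. Let $W(u)$ be the $\mathrm W_p$ distance between the two projections.

Leaving their common mass in place and using $|t-t'|^p\le2^{p-1}(|t|^p+|t'|^p)$ gives $W(u)^p\le C\varepsilon(u)$. Thus $W^p\le Ce^{-\omega^2/4}$ outside $\Gamma$. On $\Gamma$, testing against the 1-Lipschitz function $\sin(\omega u_1t)/\omega$ and using $\mathrm W_p\ge\mathrm W_1$ gives
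$$
W(u)\ge\frac{\varepsilon(u)}\omega\,\mathbb E\sin^2(\omega u_1G)\ge\frac{\varepsilon(u)}{4\omega}.
$$
The set $\{1-u_1^2\le1/(4p)\}\subset\Gamma$ has measure at least $e^{-Ck}$, by the volumetric covering bound for the sphere. On this set, $W^p\ge(4\omega)^{-p}e^{-\omega^2/8}$. Put $\delta=e^{-\omega^2/(6p)}$. For large $C_0$, with respect to the uniform probability on $S^{k-1}$,
$$
\|W\|_{L^p(\Gamma)}\ge\delta,\qquad \|W\|_{L^p(\Gamma^c)}\le\delta/4 .
$$

Replace each law by the empirical measure of $m$ independent samples, and call the resulting integrand $\varphi$. For a law on $\mathbb R$ with bounded $4p$-th moment, the expected $\mathrm W_p^p$ cost to its empirical measure is at most $Cm^{-1/2}$ (Fournier and Guillin, 2015, Theorem 1). This applies uniformly in $u$, because all projected densities are at most twice the Gaussian density. By the triangle inequality and Fubini's theorem,
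$$
\mathbb E\|\varphi^{1/p}-W\|_{L^p}^p\le Cm^{-1/2}.
$$
So for some $m\le e^{Ck}$ there is a realisation with $\|\varphi^{1/p}-W\|_{L^p}\le\delta/4$. For it, $\int_\Gamma\varphi\ge(3\delta/4)^p>(\delta/2)^p\ge\int_{\Gamma^c}\varphi$. ∎

We now construct the counterexample. Let $k\ge46$, and let $n$ be a multiple of $k$ with $k+n\le r$. Both are chosen in Step 4.

*Step 1: a large fourth degree.* Sum $\varphi$ over the $k2^k$ transformations generated by sign changes and cyclic shifts of the first $k$ coordinates. Normalise the sum $F$ so that $\mathbb EF(g)=1$. It is a positive combination of sliced integrands with at most $e^{Ck}$ atoms in total. Lemma B.2 gives $\|F\|_{L^2(\gamma)}\le e^{Ck}$.

The matrix $B_F$ is supported on the first $k$ coordinates, commutes with these transformations and has trace $p$. Hence
$$
B_F=\tfrac pkI_k\oplus0 .
$$
Consider the harmonic polynomial
$$
h(x)=\sum_{j\le k}x_j^4-\frac3{k+2}\Big(\sum_{j\le k}x_j^2\Big)^2 .
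$$
Its tensor is the orthogonal projection of $\sum_{j\le k}e_j^{\otimes4}$ onto the traceless tensors on $\mathbb R^k$. Thus $\|h\|_{L^2(\gamma)}^2\le24k$. It is invariant under the same transformations, so polar coordinates in $\mathbb R^k$ and Lemma B.5 give
$$
\mathbb E[Fh]=(k+p)(k+p+2)\frac{\int_{S^{k-1}}\varphi h}{\int_{S^{k-1}}\varphi}\ge k^2\Big(\frac18-\frac3{k+2}\Big)\ge\frac{k^2}{16}.\tag{9}
$$

*Step 2: a correction to the second degree.* Let $\psi_\tau(s,t)=\big|\tau|s|-|t|\big|^p$. This is the sliced integrand of the two-point pair $\{\pm\tau e_1\}$, $\{\pm e_2\}$. Put $\Psi(\tau)=\mathbb E\psi_\tau(G,G')$. For $\tau>0$, differentiating the density of $\tau G$ gives
$$
\tau\Psi'(\tau)=\mathbb E[\psi_\tau(G,G')(G^2-1)].
$$
By dominated convergence, $\Psi$ has right derivative $-p\,\mathbb E|G|\,\mathbb E|G'|^{p-1}<0$ at zero. By the mean value theorem we can fix $\tau>0$, depending only on $p$, such that $b=-\tau\Psi'(\tau)/\Psi(\tau)>0$. Define
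$$
\widetilde F(x)=\frac1{n\Psi(\tau)}\sum_{i=1}^n\psi_\tau(x_{j(i)},x_{k+i}),
$$
where $j(i)\in\{1,\dots,k\}$ is congruent to $i$ modulo $k$. This uses $2n$ atoms. We have $\mathbb E\widetilde F(g)=1$ and $\|\widetilde F\|_{L^2(\gamma)}\le C$. Evenness in each coordinate and the trace identity for each summand give
$$
B_{\widetilde F}=-\tfrac bkI_k\oplus\tfrac{p+b}nI_n\oplus0 .
$$

*Step 3: the combination.* Let $\nu=(bF+p\widetilde F)/(b+p)$, and let $f$ be its multiple with $\int f\,d\sigma=1$. The first blocks cancel, leaving
$$
B_f=0_k\oplus\tfrac pnI_n\oplus0 .
$$
By Lemma B.1(a), $\|f_2\|^2\le p^2/(2n)$.

Since $|\mathbb E[\widetilde Fh]|\le C\sqrt k$, inequality (9) gives $\mathbb E[\nu h]\ge ck^2$ for $k\ge C$. By Lemma B.1(b), $\|f_4\|^2\ge ck^3$. Finally, $\|\nu\|_{L^2(\gamma)}\le e^{Ck}$. Provided $k\ge C$ and $d\ge Ck^3$, Lemma B.1(c) gives
$$
\kappa(f)\ge-\frac{p^2}{nd}+c\,\frac{k^3}{d^2}-C\,\frac{k^6}{d^3}.\tag{10}
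$$

*Step 4: the parameters.* Put $\Lambda=\min\{r,\log2M\}$, so that $r\le d\le a_pr\Lambda^3$. We choose a large constant $K$ depending on $p$, and then $a_p$ small depending on $K$ and $p$. Set $k=\lceil(Kd/r)^{1/3}\rceil$. Then
$$
K\le\frac{Kd}r\le k^3\le\frac{8Kd}r,\qquad k\le2(Ka_p)^{1/3}\Lambda,\qquad \Lambda\ge a_p^{-1/3}.
$$
For small $a_p$, both $r$ and $M$ are therefore large, $k\le r/16$, and the number of atoms in Step 1 is at most $e^{Ck}\le\sqrt{2M}\le M/2$.

Choose a multiple $n$ of $k$ in $[r/16,r/8]$. Then $k+n\le r$ and $2n\le M/2$. The conditions for (10) hold, and
$$
\kappa(f)\ge\frac{k^3}{d^2}\Big(c-\frac{16p^2}K-\frac{8CK}r\Big)>0 .
$$
By Lemma B.4 and continuity of $\kappa$, some $r$-dimensional $M$-point pair also has $\kappa>0$. ∎

### B.5 Proof of Corollary 4.2

Every $M$-point pair is $\min(d,2M)$-dimensional. Part 1 of Theorem 4.1 therefore excludes counterexamples when $2A_pM\log^3(2d)\le d$. It also excludes them when $A_pr^4\le d$.

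For large $d$, part 2 applies with $M=r=\lceil8d/(a_p\log^3d)\rceil$, since then $r\le d$ and $\min\{r,\log2M\}\ge\frac12\log d$. It also applies with $r=\lceil(d/a_p)^{1/4}\rceil$ and $M\ge e^r$. For the finitely many remaining $d$, Theorem 5.1 supplies a counterexample, and we adjust the constants. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** Let $\mathcal C$ be a closed convex cone of even, mean-zero functions in $L^2(\sigma)$ that is invariant under $O(d)$. We first show that it is a linear subspace. For $f\in\mathcal C$, the Haar average of $f\circ O$ is zero. So for every continuous $\rho$ on $O(d)$,
$$
\int\rho(O)\,f\circ O\,dO=\int\big(\rho(O)+\|\rho\|_\infty\big)\,f\circ O\,dO\in\mathcal C .
$$
Taking $-\rho$ to be an approximate identity gives $-f\in\mathcal C$.

The spaces $\mathcal H_\ell$ are irreducible and pairwise inequivalent. Thus $\mathcal C$ contains every $\mathcal H_\ell$ to which it is not orthogonal.

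*The sliced distance.* By Lemma B.4, the closure of the centred integrands is such a cone. The pair $\{\pm(te_1+e_2)/2\}$, $\{\pm(te_1-e_2)/2\}$ has integrand $F_t(v)=\min(t|v_1|,|v_2|)^p$. The difference $F_{2t}-F_t$ is nonnegative, nonzero and supported on $\{t|v_1|\le|v_2|\}$.

Fix an even $\ell\ge2$. For large $t$, the harmonic $\operatorname{Re}(v_2+iv_1)^\ell$ is positive almost everywhere on this set. So $F_t$ or $F_{2t}$ is not orthogonal to $\mathcal H_\ell$, and density follows.

*The projected distance.* Fix nonzero $y_1,\dots,y_K$. Let $\mu$ have these atoms and $M-K$ atoms at the origin. Let $\eta$ consist of the first $M$ terms of a dense sequence in $RS^{d-1}$.

If $\langle v,y_j\rangle>0$, then $y_j$ is matched to one of the $K$ highest atoms of $\eta$ in direction $v$. These tend to $Rv$ as $M\to\infty$. The case $\langle v,y_j\rangle<0$ is symmetric. Hence, boundedly and almost everywhere,
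$$
Mf^{\rm PW}(v)-(M-K)R^p\longrightarrow\sum_j\big(R^2-2R|\langle v,y_j\rangle|+|y_j|^2\big)^{p/2}.
$$
As $R\to\infty$, the right side equals $KR^p-pR^{p-1}\sum_j|\langle v,y_j\rangle|+O(R^{p-2})$, uniformly in $v$.

Dilating a pair multiplies its integrand by an arbitrary positive number. So the closure of the centred integrands contains the closed convex cone generated by the centred functions $-|\langle v,y\rangle|$. This cone is invariant. It is not orthogonal to $\operatorname{Re}(v_1+iv_2)^\ell$ for any even $\ell\ge2$, because every even Fourier coefficient of $|\cos\theta|$ is nonzero. Density follows.

*The ratio.* By (1), the ratio is $1+(N_0-1)\kappa(f)/\operatorname{Var}f$. By (2), $\kappa(f)/\operatorname{Var}f$ lies in $[\lambda_2,\lambda_4]$, and it takes every value in this interval on $\mathcal H_2\oplus\mathcal H_4$. It is continuous away from the constants, so density completes the proof. ∎

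**Proof of Corollary 5.2.** For any coupling with uniform marginals, the MSE minus the i.i.d. MSE is a continuous quadratic form on $L^2(\sigma)$. It is unchanged by adding constants. By Theorem 5.1, each of conditions 1 and 2 says that this form is nonpositive on all even functions. Condition 3 says that it is nonpositive on even simple functions, which are dense among even functions. ∎
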